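\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\QED{~\rule[-1pt]{5pt}{5pt}\par\medskip}
\newenvironment{proof}{\noindent{\bf Proof: }}{\hspace*{\fill}\QED}

\def\mbx{\mathbf{x}}
\def\mby{\mathbf{y}}
\def\mbw{\mathbf{w}}
\def\mbc{\mathbf{c}}
\def\mbf{\mathbf{f}}
\def\mbh{\mathbf{h}}
\def\mbp{\mathbf{p}}
\def\mbv{\mathbf{v}}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\mbG}{\mathbb{G}}
\newcommand{\mbE}{\mathbb{E}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The Memory Cost of Adversarial Robustness for Classifiers That Decompress and Look Again}
\author{Claude}
\date{Autonomous unpublished manuscript}
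\maketitle

\begin{abstract}
Compressing a signal can make a classifier fragile, and the resulting errors can be detected by decompressing the decision and comparing it with the input. We ask how far repeating this cycle can go toward correcting the errors. Our classifier reads $N$ samples in $L$ layers. Each layer carries $B$ bits along the signal with a recurrent cell of polynomial size, and the computation between layers is unrestricted. For fixed $L$, and peak-limited codebooks whose size $K$ is between polynomial and exponential in $N$, we prove that $B=\Theta(N^{1/L}(\log K)^{1-1/L})$ is necessary and sufficient, in the worst case, to keep any fixed fraction of the ideal adversarial radius. By contrast, two layers of $O(\log K)$ bits correct random noise and detect every attack within that radius.
\end{abstract}

\section{Introduction}
Classifiers that work well in heavy random noise are often defeated by tiny deliberate perturbations. Xie, Yi, Xu and Mudumbai \cite{xie} attribute this to compression. They treat the classifier as a decoder for a set of well-separated codewords in $\mbR^N$. If it sees only $M$ random linear features, an attacker needs only about $\sqrt{M/N}$ of the distance between codewords. They also propose a defense, related to that of \cite{darccc}: regenerate a signal from the decision and compare it with the raw input. This detects the attack but does not recover the label.

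A small output does not by itself force fragility, because a trained nonlinear feature could be the nearest-codeword decision. But the obvious way to compute that feature holds the whole signal at once. A recurrent voice recognizer is compressed in a stronger sense: only a small state connects one instant to the next. Its higher layers can decompress what the lower layers have found, and can check the result against the signal. This suggests a question. \emph{If a classifier may compress, decompress and look again, $L$ times in all, how much can it compress and still correct adversarial errors?}

To our knowledge this question has not been studied. The nonlinear fragility bounds of \cite{xie,yi} are infinitesimal, and \cite{gao} treats particular network and data models. The width lower bounds for robust memorization in \cite{egosi,kim} hold for trained networks, but they require all information to pass through one narrow linear map. They do not apply once a later layer can reread the input. The known limitations of deep state-space models in \cite{merrill,zubic} concern noiseless tasks such as state tracking and function composition. Stream decodable codes \cite{gupta} resist adversarial noise with little memory, but there the designer chooses the code and the decoder is randomized. A classifier cannot choose its code.

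In this paper we answer the question up to constant factors, for every fixed depth. With $K$ codewords, the number of bits that a robust layer must carry is of order
\begin{equation}
B^*=N^{1/L}(\log K)^{1-1/L}. \label{eq:law}
\end{equation}
One layer must keep a constant number of bits per sample. Each further layer moves the requirement toward the information content $\log K$, but no fixed depth reaches it. We also construct a codebook of polynomial size on which every such classifier, however it is trained, loses all information about the label under perturbations of relative size
\begin{equation}
O\Big(L\sqrt{(B+\log N)/N^{1/L}}\Big). \label{eq:radius}
\end{equation}
For $L=1$ this is the square-root law of \cite{xie}, with bits in place of dimensions. Finally, detection needs only $O(\log K)$ bits. Thus correction can require exponentially more memory than detection.

The proofs borrow several ideas. Fixing the states at block boundaries is the crossing-sequence method \cite{hennie}. Removing one layer at a time, with exponent $1/L$, follows the pattern of multi-pass streaming bounds \cite{munro,guhamcg}. Concentration of measure is a standard source of adversarial examples \cite{fawzi}, although it cannot be applied directly to codewords that are far apart. The new ingredient is a small nested codebook that presents each layer with something it cannot tell from a uniformly random signal. The defense combines hierarchical summarization \cite{guhaetal} with Maurey's sampling argument \cite{pisier}.

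\section{Problem Statement}
We write $\norm{\cdot}$ for the $\ell_2$ norm and $\log$ for $\log_2$. As in \cite{xie}, a codeword $\mbc=\mbf(u,\mbv)\in\mbR^N$ is generated from a label $u$ and nuisance parameters $\mbv$. The codebook $\mcC$ is finite and has at least two labels. We let $2r_0>0$ be the least distance between codewords with different labels. We call $\mcC$ \emph{peak-limited} if
\[
\mcC\subset[-1,1]^N \quad\text{and}\quad r_0\geq \sqrt{N}/4 .
\]
A classifier is \emph{robust at radius $r$} at a codeword $\mbc$ if it returns the label of $\mbc$ on $\mby=\mbc+\mbw$ whenever $\norm{\mbw}\leq r$. The nearest-codeword rule is robust at every codeword for every $r<r_0$.

We now describe a \emph{network} with $L$ layers and $B$ bits. A \emph{catalog} is a set $\mcT$ of maps from $\{0,1\}^B$ to itself. It lists the state updates that the architecture can perform. Sample $n$ lies between \emph{cuts} $n-1$ and $n$. At cut $n$, layer $\ell$ has a forward and a backward state, $\sigma_n^\ell=(s_n^\ell,t_n^\ell)$, each of $B$ bits. They satisfy $s_0^\ell=t_N^\ell=0$ and
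\begin{equation}
s_n^\ell=U_n^\ell(s_{n-1}^\ell),\qquad t_{n-1}^\ell=V_n^\ell(t_n^\ell).
\end{equation}
The output of the layer is $z^\ell=(s_N^\ell,t_0^\ell)$. The updates are picked from $\mcT$ by \emph{selectors}:
\begin{equation}
(U_n^\ell,V_n^\ell)=\phi_n^\ell\big(y_n,(\sigma_{n-1}^j,\sigma_n^j,z^j)_{j<\ell}\big). \label{eq:sel}
\end{equation}
The compression function is $\mbh(\mby)=(z^1,\dots,z^L)$, and the decision is $g(\mbh(\mby))$.

The selectors and $g$ are \emph{arbitrary} functions and may depend on the codebook. They can contain feedforward networks of any size, skip connections, positional encodings, and a perfect generative model that decompresses earlier outputs.

The catalog of interest consists of all Boolean circuits with at most $G\geq B$ binary gates, constants allowed. It has $\log|\mcT|=O(G\log G)$. For $G$ polynomial in $B$, it contains the usual finite-precision updates of selective state-space, linear-attention, GRU and LSTM layers, for all values of their weights. A state of $M$ numbers with $b$ bits each has $B=Mb$.

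Our constructions need much less. Reading states as integers modulo $2^B$, we call a network \emph{elementary} if it uses only its forward states, and only updates of the forms $s\mapsto s+\beta$ and $s\mapsto\beta$.

\section{Theoretical Analysis}
We use two published inequalities. The first is Hoeffding's \cite{hoeffding}: an average of $m$ independent variables with values in $[0,4]$ exceeds its mean by $\xi$ or more with probability at most $e^{-m\xi^2/8}$, and likewise for the lower tail. The second is from \cite{maurey}: if $Z$ is a standard Gaussian vector in $\mbR^d$ and $A\subset\mbR^d$ is a Borel set of positive probability, then
\begin{equation}
\mbE\exp\big(\dist(Z,A)^2/4\big)\leq 1/\mathbb{P}(Z\in A). \label{eq:maurey}
\end{equation}

\subsection{An Attack on Every Network of Given Depth}
Fix positive integers $k,F,L,B,Q,q,N$ and a catalog $\mcT$ with
\begin{equation}
q\geq2,\quad N\geq 2kF^L,\quad Q\geq\max(B,\log|\mcT|). \label{eq:par1}
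\end{equation}
Put $R=24\,q^{k+4}N^2Q$, and assume that
\begin{equation}
kF\geq 24\ln R. \label{eq:par2}
\end{equation}
Let $\mbG\subset\mathbb{C}^k=\mbR^{2k}$ be the set of vectors whose entries are $q$-th roots of unity. Its elements are \emph{symbols}. They form a group under entrywise multiplication, and multiplication by a symbol is an isometry. A \emph{pattern} is an element $p=(p[1],\dots,p[F])$ of $\mbG^F$, and we write $ap=(ap[1],\dots,ap[F])$ for $a\in\mbG$. Let $\mu$ be the uniform measure on $\mbG^F$. For nonempty $S\subset\mbG^F$ define
\[
\Delta(S,p)=\frac{1}{kF}\max_{a\in\mbG}\dist(ap,S)^2\in[0,4].
\]

Let $\mcT^*$ be the set of compositions of between $1$ and $N$ members of $\mcT$. Let $\mcE$ be the family of nonempty sets of the form
\begin{align}
\{b\in\mbG^F:\ & U_{F,b[F]}\circ\dots\circ U_{1,b[1]}(s)=s',\nonumber\\
& V_{1,b[1]}\circ\dots\circ V_{F,b[F]}(t')=t\}, \label{eq:family}
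\end{align}
where $s,s',t,t'\in\{0,1\}^B$, and $U_{j,a},V_{j,a}\in\mcT^*$ for $j\leq F$ and $a\in\mbG$. Such a set consists of the symbol strings that take one layer between prescribed states. We first find a small set of patterns that are far from each other and yet, on average, close to every large member of $\mcE$.

\begin{lemma}\label{lem:patterns}
There is a set $P$ of $R$ patterns with the following properties.\\
1) $\norm{ap-p'}^2\geq kF$ for all distinct $p,p'\in P$ and all $a\in\mbG$.\\
2) For every $S\in\mcE$,
\[
\frac1R\sum_{p\in P}\Delta(S,p)\leq \frac{51}{kF}\ln\frac{q^k}{\mu(S)}+\frac{80}{q^2}.
\]
\end{lemma}

\begin{proof}
Draw $R$ patterns independently from $\mu$. We show that each property fails with probability less than $1/2$.

1) For two different draws and a fixed $a$, the quantity $\norm{ap-p'}^2/(kF)$ is an average of $kF$ independent variables in $[0,4]$ with mean $2$. It is below $1$ with probability at most $e^{-kF/8}\leq R^{-3}$. The union bound gives a failure probability of at most $q^k/R<1/2$. Outside this event the draws are also distinct.

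2) Fix $S\in\mcE$. Let $\Phi$ be the standard normal distribution function. The map $x\mapsto e^{2\pi i\Phi(x)}$ is $\sqrt{2\pi}$-Lipschitz. Rounding its value to the nearest $q$-th root of unity moves it by at most $\pi/q$. Applying the rounded map to each coordinate gives $\psi:\mbR^{kF}\to\mbG^F$, such that $\psi(Z)$ has law $\mu$ and
\[
\norm{\psi(x)-\psi(x')}\leq\sqrt{2\pi}\,\norm{x-x'}+2\pi\sqrt{kF}/q .
\]
Each set $A_a=\{x:a\psi(x)\in S\}$ has Gaussian measure $\mu(S)$, and
\[
\dist(a\psi(Z),S)^2\leq 4\pi\dist(Z,A_a)^2+8\pi^2kF/q^2 .
\]
By Jensen's inequality and (\ref{eq:maurey}),
\begin{align*}
\mbE\max_a\dist(Z,A_a)^2&\leq4\ln\sum_a\mbE\, e^{\dist(Z,A_a)^2/4}\\
&\leq 4\ln\big(q^k/\mu(S)\big).
\end{align*}
Since $16\pi<51$ and $8\pi^2<79$, the mean of $\Delta(S,\cdot)$ under $\mu$ is at least $q^{-2}$ below the claimed bound. By Hoeffding's inequality, the bound fails for this $S$ with probability at most $e^{-R/(8q^4)}=e^{-\lambda}$, where $\lambda=3q^kN^2Q\geq24$.

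It remains to count the sets. We have $|\mcT^*|\leq2^{NQ+1}\leq 2^{2NQ}$ and $F\leq N/2$, so
\[
\log|\mcE|\leq 2Fq^k\cdot2NQ+4B\leq\lambda .
\]
The total failure probability is at most $(2/e)^\lambda<1/2$.
\end{proof}

We build codewords by nesting patterns. For $\mbp\in P^\ell$ and $a\in\mbG$, define a word $\mbx(\mbp,a)$ of $F^\ell$ symbols by $\mbx(\emptyset,a)=a$ and
\begin{equation}
\mbx((\mbp,p),a)=\big(\mbx(\mbp,ap[1]),\dots,\mbx(\mbp,ap[F])\big). \label{eq:nest}
\end{equation}
If $\mbp=(p_1,\dots,p_\ell)$, the symbols of $\mbx(\mbp,a)$ are the products $a\,p_1[j_1]\cdots p_\ell[j_\ell]$. Therefore
\begin{equation}
\norm{\mbx(\mbp,a)-\mbx(\mbp,a')}^2=F^\ell\norm{a-a'}^2. \label{eq:iso}
\end{equation}
The label is the slowest pattern $u\in P$. The nuisance parameter is the list $\mbv\in P^{L-1}$ of faster patterns, which act as a carrier. We set
\begin{equation}
\mbf(u,\mbv)=\mbx((\mbv,u),1). \label{eq:code}
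\end{equation}
Each symbol occupies a \emph{frame} of $2k$ real samples. The remaining $N-2kF^L$ samples are zero in every signal that we construct, and are counted as part of the last frame.

\begin{theorem}\label{thm:attack}
Under (\ref{eq:par1}) and (\ref{eq:par2}), the codebook (\ref{eq:code}) has the following properties.\\
1) It consists of $R^L$ codewords in $[-1,1]^N$, with $r_0\geq\frac12\sqrt{kF^L}$.\\
2) For every network over $\mcT$ with $L$ layers and $B$ bits, there are perturbations $\mbw(u,\mbv)$ such that $\mbh(\mbf(u,\mbv)+\mbw(u,\mbv))$ does not depend on $u$, and, for uniformly distributed $(u,\mbv)$,
\begin{equation}
\sqrt{\mbE\norm{\mbw}^2}\leq 18L\,r_0\sqrt{\frac{B+k\ln q}{kF}+\frac1{q^2}} . \label{eq:attack}
\end{equation}
\end{theorem}

\begin{proof}
1) Consider two lists of patterns with $p_\ell\neq p'_\ell$. Fix all the frame indices except $j_\ell$. On the resulting $F$ frames, the two codewords equal $ap_\ell$ and $a'p'_\ell$ for some $a,a'\in\mbG$. By Lemma~\ref{lem:patterns}, their squared distance there is at least $kF$. Summing over the other indices gives a squared distance of at least $kF^L$.

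2) For $0\leq\ell\leq L$, divide the signal into $n_\ell=F^{L-\ell}$ \emph{blocks of level $\ell$}, each made of $F^\ell$ consecutive frames. A \emph{dictionary of level $\ell$} assigns a word $\mby_I(a)\in\mbR^I$ to each such block $I$ and each $a\in\mbG$. Its \emph{signals} are the concatenations $(\mby_I(a_I))_I$, with the symbols $a_I$ chosen freely. Call the dictionary \emph{frozen} if the states of layers $1,\dots,\ell$ at the endpoints of the level-$\ell$ blocks are the same for all of its signals. Cuts $0$ and $N$ are endpoints, so $z^1,\dots,z^\ell$ are then constant too.

For each $\mbp\in P^\ell$ we construct a frozen dictionary $\mby_I(\mbp,a)$ of level $\ell$. We measure its distortion by
\[
\delta(\mbp)^2=\frac1{kF^L}\sum_I\max_{a\in\mbG}\norm{\mby_I(\mbp,a)-\mbx(\mbp,a)}^2 .
\]
At level $0$ we take $\mby_I(\emptyset,a)=a$, so that $\delta(\emptyset)=0$. Now fix $\mbp\in P^{\ell-1}$, and consider the signals $(\mby_J(\mbp,b_J))_J$ of its dictionary, where $J$ runs over the blocks of level $\ell-1$.

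\emph{Layer $\ell$ reads one symbol at a time.} We claim that, for $j<\ell$, the states of layer $j$ within $J$ depend only on $b_J$. Suppose this holds for the layers below $j$. Their outputs are constant, so by (\ref{eq:sel}) the updates of layer $j$ within $J$ depend only on $b_J$. The states with which layer $j$ enters $J$, from either side, are constant. This proves the claim by induction on $j$. Applying (\ref{eq:sel}) once more shows that the updates of layer $\ell$ within $J$ also depend only on $b_J$. Hence layer $\ell$ crosses $J$ forward by a map $U_{J,b_J}\in\mcT^*$ and backward by a map $V_{J,b_J}\in\mcT^*$.

\emph{Freezing layer $\ell$.} List the states of layer $\ell$ at the $n_\ell+1$ endpoints of the level-$\ell$ blocks. Since $s_0^\ell=t_N^\ell=0$, the list has at most $2^{2Bn_\ell}$ possible values. Let $\tau$ be a most likely value when the $b_J$ are independent and uniform. The list equals $\tau$ exactly when every level-$\ell$ block $I$ takes the incoming states prescribed by $\tau$ to the outgoing ones. For a given $I$, this says that its $F$ symbols lie in a set $S_I$ of the form (\ref{eq:family}). Thus $\prod_I\mu(S_I)\geq2^{-2Bn_\ell}$, every $S_I$ belongs to $\mcE$, and
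\begin{equation}
\frac1{n_\ell}\sum_I\ln\frac1{\mu(S_I)}\leq2B\ln2 . \label{eq:density}
\end{equation}
The sets $S_I$ depend on the network and on $\mbp$, but not on the next pattern.

Let $J_1,\dots,J_F$ be the sub-blocks of $I$. Given $p\in P$ and $a\in\mbG$, choose a point $b\in S_I$ nearest to $ap$, and put
\[
\mby_I((\mbp,p),a)=\big(\mby_{J_1}(\mbp,b[1]),\dots,\mby_{J_F}(\mbp,b[F])\big).
\]
Every signal of this new dictionary is a signal of the old one, and gives layer $\ell$ the list $\tau$. So the new dictionary is frozen.

\emph{The cost of the step.} Compare both $\mby_I((\mbp,p),a)$ and $\mbx((\mbp,p),a)$ with the word $(\mbx(\mbp,b[j]))_{j\leq F}$. By (\ref{eq:nest}) and (\ref{eq:iso}), their distance is at most
\[
\Big(\sum_{j}\max_{a'}\norm{\mby_{J_j}(\mbp,a')-\mbx(\mbp,a')}^2\Big)^{\frac12}
+\sqrt{kF^\ell\Delta(S_I,p)} .
\]
This bound does not depend on $a$. Minkowski's inequality over the blocks $I$ gives
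\begin{equation}
\delta(\mbp,p)\leq\delta(\mbp)+\Big(\frac1{n_\ell}\sum_I\Delta(S_I,p)\Big)^{\frac12}. \label{eq:rec}
\end{equation}
By Lemma~\ref{lem:patterns} and (\ref{eq:density}), the mean square of the last term over $p\in P$ is at most
\[
51\,\frac{2B\ln2+k\ln q}{kF}+\frac{80}{q^2}\leq\eta^2,
\]
where $\eta=9\sqrt{(B+k\ln q)/(kF)+q^{-2}}$. This holds for every $\mbp$. By (\ref{eq:rec}), the root mean square of $\delta$ therefore grows by at most $\eta$ per level, and is at most $L\eta$ on $P^L$.

At level $L$ there is a single block $I$. Define
\[
\mbw(u,\mbv)=\mby_I((\mbv,u),1)-\mbf(u,\mbv).
\]
The attacked signal belongs to the frozen dictionary of $\mbv$, which fixes $z^1,\dots,z^{L-1}$. It also produces the list $\tau$ chosen for $\mbv$, which fixes $z^L$. Neither depends on $u$. Finally,
\[
\norm{\mbw(u,\mbv)}\leq\sqrt{kF^L}\,\delta(\mbv,u)\leq2r_0\,\delta(\mbv,u),
\]
which proves (\ref{eq:attack}).
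\end{proof}

After this attack, every decision function $g$ is right with probability at most $1/R$, the same as guessing. If the labels are merged into two equal classes, it is right with probability at most $1/2$. To obtain (\ref{eq:radius}), take $k=1$, $q=F$, $N=2F^L$ and $Q=N^{O(1)}$. For fixed $L$ and large $F$, condition (\ref{eq:par2}) holds and there are $N^{O(L)}$ codewords.

\subsection{A Defense for Every Codebook}
The defense denoises the signal against the codebook on longer and longer blocks. It never commits to a single codeword on a block, because that could multiply the noise by a constant at each level. It keeps a short average of codewords instead.

\begin{theorem}\label{thm:defense}
Let $0<\epsilon<1$, $L\geq1$, and let $\mcC$ have at most $K$ codewords. Some elementary network with $L$ layers is robust at radius $(1-\epsilon)r_0$ at every codeword, with the following number of bits. The implied constants are absolute.\\
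1) $B=O\big((L/\epsilon)^2N^{1/L}(\log K)^{1-1/L}\big)$, if $\mcC$ is peak-limited and $\log K\leq N$.\\
2) $B=O\big((L/\epsilon)^4N^{1/L}\log K\big)$, for an arbitrary $\mcC$.
\end{theorem}

\begin{proof}
Put $\kappa=\lceil\log K\rceil$. For an interval $I$ of samples, let $\mcC_I$ be the set of restrictions of codewords to $I$. A \emph{summary} on $I$ is an average of $m$ members of $\mcC_I$, with repetitions allowed. It can be written in $m\kappa$ bits.

We use two facts. First, projection onto a closed convex set does not increase the distance to any point of that set. Second, suppose that $\mbx$ is a convex combination of points in a ball of radius $D$. Then some average of $m$ of those points is within $D/\sqrt m$ of $\mbx$. Indeed, the average of $m$ independent draws from the combination has mean squared error at most $D^2/m$.

1) Take $m=\lceil25L^2/\epsilon^2\rceil$. Given $\mby\in\mbR^I$, project it onto the convex hull of $\mcC_I$ and apply the second fact with $D=\sqrt{|I|}$. This gives a summary $\Pi_I(\mby)$ such that
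\begin{equation}
\norm{\Pi_I(\mby)-\mbc}\leq\norm{\mby-\mbc}+\sqrt{|I|/m} \label{eq:add}
\end{equation}
for all $\mbc\in\mcC_I$.

Let $F=\lceil(N/\kappa)^{1/L}\rceil$. For $1\leq\ell\leq L$, use consecutive level-$\ell$ blocks of $\kappa F^\ell$ samples, the last of which may be shorter. There is one block of level $L$. Form $\mby^{(0)}$ by clipping each input sample to $[-1,1]$ and rounding it to the midpoint of one of $m$ equal cells. For $1\leq\ell<L$, define $\mby^{(\ell)}_I=\Pi_I(\mby^{(\ell-1)}_I)$ on each level-$\ell$ block $I$.

We arrange that, at the right endpoint of every level-$\ell$ block $I$, the state of layer $\ell$ describes $\mby^{(\ell-1)}_I$. Layer $1$ writes the rounded samples into separate fields of its state. At the last sample of a level-$\ell$ block $I$, the selector of layer $\ell+1$ reads the state of layer $\ell$, computes $\mby_I^{(\ell)}$, and writes it into the next field. The first write in a block uses $s\mapsto\beta$, which clears the old contents. Later writes use $s\mapsto s+\beta$, and all other steps add zero. Each layer needs at most $m\kappa F\leq2m\kappa^{1-1/L}N^{1/L}$ bits.

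At the end, layer $L$ holds all of $\mby^{(L-1)}$. Let $g$ return the label of a codeword nearest to it. If the input is $\mbc+\mbw$ with $\norm{\mbw}\leq(1-\epsilon)r_0$, then $\norm{\mby^{(0)}-\mbc}\leq\norm{\mbw}+\sqrt{N/m}$. By (\ref{eq:add}) and Minkowski's inequality,
\[
\norm{\mby^{(L-1)}-\mbc}\leq\norm{\mbw}+L\sqrt{N/m}<r_0 ,
\]
since $L\sqrt{N/m}\leq\epsilon\sqrt N/5<\epsilon r_0$. So the label is correct.

2) Take $\theta=\epsilon/(2L)$ and $m=\lceil\theta^{-4}\rceil$. Given $\mby\in\mbR^I$, let $d=\dist(\mby,\mcC_I)$, and call $\mbc\in\mcC_I$ \emph{near} if $\norm{\mby-\mbc}\leq d/\theta$. Project $\mby$ onto the convex hull of the near points, which moves it by at most $d$. Let $\Pi_I(\mby)$ be a summary within $d/(\theta\sqrt m)\leq\theta d$ of the projection. The distance to a near point has grown by at most $\theta d$. The distance to any other point has grown by at most $2d$. In both cases,
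\[
\norm{\Pi_I(\mby)-\mbc}\leq(1+2\theta)\norm{\mby-\mbc}.
\]
Repeat the construction of part 1) with $F=\lceil N^{1/L}\rceil$ and blocks of $F^\ell$ samples, forming $\mby^{(0)}$ by applying $\Pi_{\{n\}}$ to each sample. This uses $m\kappa F$ bits. The final distance to the true codeword is at most $(1+2\theta)^L\norm{\mbw}\leq e^\epsilon(1-\epsilon)r_0<r_0$.
\end{proof}

\subsection{The Memory Needed for Robustness}
The attack and the defense meet at the value $B^*$ of (\ref{eq:law}).

\begin{theorem}\label{thm:law}
Fix $L\geq1$, $0<\rho<1$ and $\gamma\geq1$. There are constants $\alpha,C>0$, depending only on these parameters, such that the following statements hold whenever $N\geq2$ and $C\log N\leq\log K\leq\alpha N$.\\
1) If $B\geq CB^*$, then every peak-limited codebook with at most $K$ codewords has an elementary network with $L$ layers and $B$ bits that is robust at radius $\rho r_0$ at every codeword.\\
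2) If $B\leq\alpha B^*$ and $\log|\mcT|\leq N^\gamma$, then there is a peak-limited codebook with at most $K$ codewords on which every network over $\mcT$ with $L$ layers and $B$ bits is robust at radius $\rho r_0$ at fewer than $1\%$ of the codewords.
\end{theorem}

\begin{proof}
We take $\alpha\leq1$. Part 1) is then Theorem~\ref{thm:defense} with $\epsilon=1-\rho$. For part 2), set $q=\lceil400L/\rho\rceil$, $Q=\lceil N^\gamma\rceil$, and
\[
k=\Big\lfloor\frac{\log K}{2L\log q}\Big\rfloor,\qquad F=\Big\lfloor\Big(\frac N{2k}\Big)^{1/L}\Big\rfloor .
\]
For large $C$ we have $k\geq1$, and hence $k\geq\log K/(4L\log q)$. Also for large $C$,
\[
L\log R\leq\tfrac12\log K+L\log(24q^4N^2Q)\leq\log K .
\]
Since $k\leq\alpha N$, a small $\alpha$ ensures that $F\geq2q^2\log q$. Condition (\ref{eq:par1}) holds because $B\leq B^*\leq N\leq Q$. Condition (\ref{eq:par2}) holds because $\ln R\leq4k\log q$.

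As $F\geq2L$, we have $2kF^L\geq N(F/(F+1))^L\geq N/2$. So the codebook of Theorem~\ref{thm:attack} is peak-limited, and it has $R^L\leq K$ codewords. Moreover,
\[
kF\geq k^{1-1/L}(N/4)^{1/L}\geq B^*/(16L\log q).
\]
For small $\alpha$ this gives $B\leq kF/(2q^2)$, and we also have $k\ln q\leq kF/(2q^2)$. Then (\ref{eq:attack}) yields
\[
\mbE\norm{\mbw}^2\leq2(18Lr_0/q)^2<0.005\,(\rho r_0)^2 .
\]
By Markov's inequality, $\norm{\mbw}>\rho r_0$ for fewer than $0.5\%$ of the codewords. The attacked signal is classified correctly for a fraction at most $1/R<0.005$ of them. The network fails to be robust at all the remaining codewords.
\end{proof}

The defense uses only forward layers that add or reset, and its selectors never read the outputs $z^j$. Thus, in the worst case over codebooks, nonlinear cells of polynomial size, backward layers and feedback of earlier decisions together save at most a constant factor. Lowering the target from $99\%$ of the ideal radius to $1\%$ also saves at most a constant factor.

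\subsection{Random Noise and Detection}
We now show that the cost $B^*$ comes from correcting adversarial errors. The defense of \cite{xie} fits in two small layers.

\begin{theorem}\label{thm:detect}
Let $\mcC$ be peak-limited with at most $K$ codewords, and let $0<\epsilon<1$. Let $\nu$ be any probability law on the ball $\norm{\mbw}\leq(1-\epsilon)r_0$. There is an elementary network with two layers and $O_\epsilon(\log K+\log N)$ bits, whose decision may be ``reject'', such that the following statements hold for every codeword $\mbc$.\\
1) For every $\mbw$ in the ball, the decision on $\mbc+\mbw$ is either the correct label or ``reject''.\\
2) If $\mbw$ has law $\nu$, the decision is the correct label with probability at least $1-1/K$.
\end{theorem}

\begin{proof}
Let $\tilde{\mby}\in[-1,1]^N$ be the input after clipping and rounding to a grid of $O(1/\epsilon)$ points, with rounding error at most $\epsilon/8$ per sample. Then $\norm{\tilde{\mby}-\mbc}\leq(1-\epsilon/2)r_0$. Put $\xi=\epsilon/128$ and $D(\mbc')=\norm{\tilde{\mby}-\mbc'}^2/N$. Since $r_0^2\geq N/16$,
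\begin{equation}
D(\mbc)\leq r_0^2/N-4\xi . \label{eq:gap}
\end{equation}

Layer $1$ stores $\tilde y_n$ at $m=\lceil8\xi^{-2}\ln(2K^3)\rceil$ positions, chosen below. Let $\hat D(\mbc')$ be the average of $(\tilde y_n-c_n')^2$ over these positions, and let $\hat{\mbc}$ be a codeword minimizing $\hat D$. It is a function of $z^1$. Layer $2$ accumulates
\[
T=\sum_{n=1}^N\big\lceil(\tilde y_n-\hat c_n)^2/\xi\big\rceil\leq N(4/\xi+1).
\]
The decision is the label of $\hat{\mbc}$ if $\xi T<r_0^2$, and ``reject'' otherwise.

1) If $\xi T<r_0^2$, then both $\mbc$ and $\hat{\mbc}$ are at distance less than $r_0$ from $\tilde{\mby}$. So they have the same label.

2) Draw the positions independently and uniformly. Call an outcome \emph{bad} if $|\hat D(\mbc')-D(\mbc')|>\xi$ for some codeword $\mbc'$. For fixed $\mbc$ and $\mbw$, this has probability at most $2Ke^{-m\xi^2/8}\leq K^{-2}$. Average over $\nu$ and sum over $\mbc$. We can then fix positions for which, at every codeword, a bad outcome has $\nu$-probability at most $1/K$. If the outcome is not bad, then $D(\hat{\mbc})\leq D(\mbc)+2\xi$. By (\ref{eq:gap}), $\xi T\leq N(D(\hat{\mbc})+\xi)<r_0^2$. So the network accepts, and it is correct by part 1).
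\end{proof}

Tram\`er \cite{tramer} showed that a robust detector can be converted, inefficiently, into a classifier that is robust at half the radius. Theorems~\ref{thm:law} and~\ref{thm:detect} quantify the cost of any such conversion in our model. For $K=N^{O(1)}$, detection takes $O(\log N)$ bits, while correction at any fixed depth $L$ can require $\Omega(N^{1/L})$ bits.

\section{Scope of the Results}
Some limit on the recurrent cell is necessary. Take $L=\lceil\log N\rceil$ in part 1) of Theorem~\ref{thm:defense} and merge the layers into one. The result is a single robust layer with $O_\epsilon(\log^3N\log K)$ bits, whose cell contains the codebook. So the fragility in Theorem~\ref{thm:attack} comes from keeping knowledge of the codebook outside the recurrence, where it can be applied only once per layer.

The lower bound concerns deterministic finite-precision networks known to the attacker. It does not cover full attention, which retains the whole sequence. Nor does it cover secret randomness: the sampling in Theorem~\ref{thm:detect} defeats an attacker who does not know the positions. The hard codebook is random, and we make no claim that the attack can be computed efficiently. We report no experiments, and our constants are too large to give numerical predictions for deployed recognizers. Finally, when $L\geq2$ and $B$ is far below $B^*$, Theorem~\ref{thm:attack} bounds the achievable radius from above, but we have not determined its exact order.

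\end{document}
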